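# THE SHARP SCORE ACCURACY FOR RECOVERING LATENT MANIFOLD DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under bounded normal noise, the dimension of a latent manifold is identifiable when the noise radius $\xi_0$ is less than half the reach $\tau_0$. We determine how accurately a diffusion model must be trained to reveal it. The answer depends on $\kappa=H(\xi_0/\tau_0)^2$, where $H$ bounds the dimension, volume growth and density variation; for a round $d$-sphere, $H=d$. Throughout the identifiable range, up to any fixed margin, one observation and an excess denoising loss of $e^{-C(1+\kappa)}$ at one scale suffice for exact recovery. For large $\kappa$, a loss of $e^{-c\kappa}$ at every scale, together with $e^{c\kappa}$ observations, can leave an error of order $\kappa$. That error is attainable in polynomial time even when the loss is as large as $\kappa$. When $\xi_0/\tau_0$ is below an absolute constant, exact recovery takes time polynomial in $e^\kappa$ and the ambient dimension. The learned model need only be measurable, and no accuracy threshold depends on the ambient dimension.

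## 1 INTRODUCTION

Trained diffusion models are used to estimate intrinsic dimension through their scores and score Jacobians [17, 8, 12]. Their appeal is greatest when the dimension is so large that no realistic sample populates a small neighborhood. A theory for this setting has to allow a large latent dimension, observations off the manifold, and an imperfect model.

A recent paper [1] introduces the *latent manifold dimension* (LMD) under arbitrary bounded normal noise. It proves that the LMD is identifiable if $2\xi_0<\tau_0$. It also shows that a spectral statistic of the score Jacobian, LHSD, recovers the LMD at intermediate scales. That recovery theorem requires $\xi_0/\tau_0$ to be below an unspecified dimension-dependent constant. It applies to the exact score, or to a kernel estimate from at least $\sigma^{-d}$ samples. Guarantees for trained models are left open there, because the training loss does not control the Jacobian.

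This leaves two questions:

- **(Q1)** How small must the training loss be for a diffusion model to determine an identifiable LMD?
- **(Q2)** How can the LMD be computed from such a model, and what can be learned from a less accurate one?

We answer both in terms of the single number $\kappa=H(\xi_0/\tau_0)^2$.

- **A sharp accuracy threshold.** The critical excess loss for exact recovery is $e^{-\Theta(\kappa)}$ for large $\kappa$, and a small constant loss suffices for bounded $\kappa$. This holds up to any fixed margin from the identifiability boundary (Theorem 2.1).
- **An algorithm at the threshold.** If $\xi_0/\tau_0$ is below an absolute constant, a convex program recovers the LMD in time $\mathrm{poly}(D,e^\kappa)$ from forward evaluations of the model (Theorem 4.2).
- **The optimal error at lower accuracy.** For every loss between $e^{-c\kappa}$ and $\kappa$, the best achievable error is of order $\kappa$ (Theorems 4.1 and 4.4).

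For example, suppose $H\asymp d$ and the ambient dimension $D\ge H+1$ is polynomial in $d$. With inverse-polynomial loss, polynomially many observations and polynomial time, the largest tolerable noise is
$$\xi_0\asymp\tau_0\sqrt{(\log d)/d}.$$
Between this level and $\tau_0/2$, the LMD is identifiable but cannot be recovered with those resources.

Appendix A discusses earlier work, and Appendix B lists the standard results used in the proofs.

## 2 TUBULAR NOISE MODEL AND THE ACCURACY THRESHOLD

We specify the data model (Section 2.1) and the accuracy of a denoiser (Section 2.2), and then state the main theorem (Section 2.3).

### 2.1 Tubular noise model

We observe $Y=X+\xi\in\mathbb R^D$, with law $Q$. Fix $H\ge1$, and let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$.

**Assumption 2.1** (Geometry). *$\mathcal M\subset\mathbb R^D$ is a compact connected smooth manifold without boundary, of dimension $1\le d\le\min(H,D-1)$ and reach at least $\tau_0$. For all $x\in\mathcal M$ and $R\ge1$,*
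$$\operatorname{vol}\big(\mathcal M\cap\mathbb B(x,R\tau_0)\big)\le\omega_d\tau_0^d\,e^{HR}.$$

**Assumption 2.2** (Density). *The law $P$ of $X$ has a positive $C^2$ density $f$ on $\mathcal M$, with*
$$\tau_0^2\|\nabla^2_{\mathcal M}\log f\|_{\rm op}\le H,\qquad \max f\le e^H\min f.$$

**Assumption 2.3** (Noise). *Almost surely $\xi\in N_X\mathcal M$ and $\|\xi\|\le\xi_0$. The conditional law of $\xi$ given $X$ is otherwise arbitrary.*

Write $\mathcal P_d=\mathcal P_d(H,\xi_0,\tau_0)$ for the resulting class of laws $Q$, and put
$$\kappa:=H\xi_0^2/\tau_0^2 .$$
Estimators know $(H,\xi_0,\tau_0)$ but not $d$.

Smoothness is only qualitative, since we assume no bound on $\mathcal M$ beyond Assumption 2.1. Every smooth model of [1] is covered by taking, in its notation,
$$H=\max\{d,\ \tau_0^2\Lambda_f,\ \log(f_+/f_-),\ \log(V_0/\omega_d\tau_0^d)\}.$$
For the uniform law on a sphere of radius $\tau_0$ and dimension $d\ge2$, one can take $H=d$.

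### 2.2 Learned denoisers

Let $G\sim\mathcal N(0,I_D)$ be independent of $(X,\xi)$, and set $W=Y+\sigma G$. The optimal denoiser is $m_Q(w)=\mathbb E[Y\mid W=w]$, and the score is $(m_Q(w)-w)/\sigma^2$.

A *learned denoiser* is any fixed measurable map $\widehat m:\mathbb R^D\to\mathbb R^D$. For a trained model, we condition on the training run and draw $Y$ independently. The *excess loss* is
$$\mathcal E=\mathcal E_\sigma(\widehat m;Q):=\sigma^{-2}\,\mathbb E\|\widehat m(W)-m_Q(W)\|^2 .$$
It equals the usual noise-prediction loss, summed over coordinates, minus its minimum.

### 2.3 The accuracy threshold

Constants $c,C>0$ are absolute unless a dependence is indicated.

**Theorem 2.1** (Sharp accuracy threshold). *Fix $\gamma\in(0,1)$ and suppose $2\xi_0\le(1-\gamma)\tau_0$.*

*(i) There is an estimator that uses one observation and a denoiser at the single scale $\sigma=c_\gamma\tau_0/\sqrt H$ and has the following guarantee. For every $d$ and $Q\in\mathcal P_d$, it returns $d$ with probability at least $0.9$ whenever*
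$$\mathcal E\le e^{-C_\gamma(1+\kappa)}.$$

*(ii) Suppose $\kappa\ge C$ and $D\ge H+1$. Give an estimator at most $e^{\kappa/20}$ observations and unlimited access to denoisers at all scales, each with*
$$\mathcal E\le e^{-\kappa/20}.$$
*For some admissible law and denoisers, its error is at least $\kappa/20$ with probability at least $0.4$.*

The theorem follows from Theorems 4.2–4.4.

## 3 DENOISER STRUCTURE AND ESTIMATORS

Curvature and noise perturb the denoiser in different norms (Section 3.1). We use this difference to construct two estimators (Sections 3.2 and 3.3). Throughout, $\beta:=\xi_0/\sigma$ and $P_x$ is the orthogonal projector onto $T_x\mathcal M$.

### 3.1 Separating curvature from noise

Let $m_P$ be the optimal denoiser for the latent law $P$. We evaluate it at the noisy input $W=Y+\sigma G$.

**Proposition 3.1** (Structure of the denoiser). *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following hold whenever $\sigma^2H\le c_\epsilon\tau_0^2$ and $\xi_0\le c_\epsilon\tau_0$.*

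*(a) There are matrix-valued functions $E,F$ of $(X,W)$ with*
$$\nabla m_P(W)=P_X+E+F,\qquad\|E\|_{\rm op}\le\epsilon,\qquad\mathbb E\|F\|_F^2\le e^{-c_\epsilon\tau_0^2/\sigma^2}.$$

*(b) There are $U_1,U_2\ge0$ with $\|m_Q(W)-m_P(W)\|\le\sigma(U_1+U_2)$ and, for all $p\ge2$,*
$$\|U_1\|_{L^2}\le C\beta,\qquad\|U_1\|_{L^p}\le C(\beta+\beta^{1/2}p^{1/4}),\qquad\mathbb EU_2^2\le e^{-c_\epsilon\tau_0^2/\sigma^2}.$$

The proof is in Appendix C. Curvature may move many eigenvalues, but each moves by at most $\epsilon$. Noise may move an eigenvalue a long way, but it changes the output of the denoiser by only $O(\xi_0)$. At the largest permitted scale, $\beta^2\asymp\kappa$.

### 3.2 Averaged Jacobians

Given the observation $Y$, put $Z(g):=(\widehat m(Y+\sigma g)-Y)/\sigma$. With $G'\sim\mathcal N(0,I_D)$, define
$$J_0:=\mathbb E_{G'}\big[Z(G')G'^\top\big],\qquad J(g):=\sqrt2\,\mathbb E_{G'}\Big[Z\Big(\frac{g+G'}{\sqrt2}\Big)G'^\top\Big].\tag{1}$$
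For a smooth denoiser, Stein's identity [18] identifies these with Gaussian averages of $\nabla\widehat m$. They remain defined without any smoothness.

The Monte Carlo versions $\widehat J_0$ and $\widehat J(g)$ average $L$ fresh draws of $G'$, replacing terms with $\|G'\|^2>D\sqrt L$ by zero. When $g$ is standard Gaussian, each input to $\widehat m$ has the law of $W$, which is the law under which the loss is measured.

Let $\operatorname{rk}_{1/2}(A)$ count the singular values of $A$ above $1/2$. Our first estimator is $\operatorname{rk}_{1/2}(\widehat J_0)$. It is a hard-threshold form of LHSD, applied to an averaged Jacobian.

### 3.3 Regression along Gaussian arcs

A noise direction can look tangent until the query has moved a distance $\xi_0$ along it. Such moves have probability $e^{-\Theta(\beta^2)}$, so they barely affect $J_0$. We detect them by a regression that ignores small residuals. Curvature must be removed first, since its total contribution to a residual can be of order $\sqrt d$.

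Let $\epsilon$ be a small absolute constant and $C_0$ a large one, both fixed in Appendix D. Set
$$p=C_0(1+\beta^2),\qquad t=\sqrt p/20,\qquad N=\lceil De^{2p}\rceil,\qquad L=\lceil CD^4e^{4p}\rceil .$$
Let $S(A)$ be the matrix obtained by replacing each singular value $s$ of $A$ by $(s-2\epsilon)_+$.

1. Draw independent standard Gaussians $G_0,G_{\pi/2}$ and put $G_\theta=G_0\cos\theta+G_{\pi/2}\sin\theta$. Define
$$V:=G_{\pi/2}-G_0,\qquad\Xi:=\int_0^{\pi/2}S\big(J(G_\theta)-J_0\big)\dot G_\theta\,d\theta.\tag{2}$$
Compute an approximation $\widehat\Xi$ using $\widehat J$, $\widehat J_0$ and $L$ independent uniform angles. Repeat this for $N$ independent arcs.

2. Find $\widehat B$ minimizing, to additive accuracy $te^{-p}$, the convex function
$$\mathcal R(B):=\frac1N\sum_{i=1}^N\big(\|\widehat\Xi_i-BV_i\|-t\big)_+\qquad\text{over }\|B\|_F\le\sqrt p.\tag{3}$$

3. Return $\widehat A:=\widehat J_0+\widehat B$ and $\widehat d:=\operatorname{rk}_{1/2}(\widehat A)$.

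## 4 ACCURACY-DEPENDENT RECOVERY OF LATENT MANIFOLD DIMENSION

We treat moderate accuracy (Section 4.1), exponential accuracy (Section 4.2) and the lower bound (Section 4.3). The first two theorems assume, for a small absolute constant $c_0$,
$$\sigma^2H\le c_0\tau_0^2,\qquad\xi_0\le c_0\tau_0.\tag{4}$$

### 4.1 At moderate accuracy

**Theorem 4.1** (Approximate recovery). *Under (4), every $Q\in\mathcal P_d$ and every $\widehat m$ with $\mathcal E<\infty$ satisfy*
$$\mathbb E\big|\operatorname{rk}_{1/2}(\widehat J_0)-d\big|\le C\left(\frac{\xi_0^2}{\sigma^2}+\mathcal E+e^{-c\tau_0^2/\sigma^2}+\frac{D(D+\mathcal E)}{\sqrt L}\right).$$

With $\sigma^2=c_0\tau_0^2/H$ and $L=D^4$, the error is $O(1+\kappa+\mathcal E)$. Each unit of excess loss therefore costs a bounded number of dimensions. If $\xi_0>c_0\tau_0$, an error of $O(\kappa)$ is trivial to achieve because $d\le H=O(\kappa)$.

### 4.2 At exponential accuracy

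**Theorem 4.2** (Efficient exact recovery). *Assume (4) and $\mathcal E\le e^{-2C_0(1+\xi_0^2/\sigma^2)}$. For every $Q\in\mathcal P_d$, the algorithm of Section 3.3 satisfies*
$$\|\widehat A-P_X\|_{\rm op}\le\tfrac14,\qquad\text{and hence}\qquad\widehat d=d,$$
*with probability at least $0.9$. Its number of denoiser evaluations and its expected running time are polynomial in $D$ and $e^{\xi_0^2/\sigma^2}$.*

Running time is measured in real arithmetic, with a singular value decomposition counted as $\mathrm{poly}(D)$ operations. Theorems 4.1 and 4.2 are proved in Appendix D. Neither proof uses normality of the noise or the bound on $\max f/\min f$.

For thicker tubes we replace the tangent-space approximation by a topological argument.

**Theorem 4.3** (Recovery up to the identifiability boundary). *Suppose $2\xi_0\le(1-\gamma)\tau_0$ and $\sigma^2H\le c'_\gamma\tau_0^2$. There is an estimator, depending only on $Y$ and $\widehat m$, that returns $d$ with probability at least $0.9$ for every $Q\in\mathcal P_d$ whenever $\mathcal E\le e^{-31\tau_0^2/\sigma^2}$.*

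The proof is in Appendix E. We claim no bound on the computational cost of this estimator.

To obtain Theorem 2.1(i), take $\sigma^2=\min(c_0,c'_\gamma)\tau_0^2/H$. If $\xi_0\le c_0\tau_0$, apply Theorem 4.2. Otherwise $\tau_0^2/\sigma^2\le C_\gamma\kappa$, and Theorem 4.3 applies.

### 4.3 Necessity of exponential accuracy

**Theorem 4.4** (Two dimensions with nearly the same scores). *Suppose $2\xi_0<\tau_0$, $\kappa\ge C$ and $D\ge H+1$. Put $d_2=\lfloor H\rfloor$ and $d_1=d_2-\lfloor\kappa/8\rfloor$. There are $Q_i\in\mathcal P_{d_i}$, with latent laws uniform on round spheres, such that*
$$\|Q_1-Q_2\|_{\rm TV}\le e^{-\kappa/16},\qquad\sup_{\sigma>0}\mathcal E_\sigma(m_{Q_2};Q_1)\le e^{-\kappa/20}.$$

The proof is in Appendix F. To obtain Theorem 2.1(ii), supply the denoisers $m_{Q_2}$ under both laws. The two experiments then differ in total variation by at most $e^{\kappa/20-\kappa/16}\le0.2$. Since $d_2-d_1\ge\kappa/10$, no output is at distance less than $\kappa/20$ from both dimensions. The two error probabilities therefore sum to at least $0.8$.

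## 5 DISCUSSION

Identifiability depends on $\xi_0/\tau_0$, whereas the accuracy needed for recovery depends on $H(\xi_0/\tau_0)^2$. The worst-case error changes abruptly with that accuracy. Reducing the loss from $\kappa$ to $e^{-c\kappa}$ improves the error by at most a constant factor, and reducing it to $e^{-C\kappa}$ gives exact recovery.

Theorem 4.1 also bears on the scale-selection question in [1]. When $\kappa$ and $\mathcal E$ are small and $L$ is large, every scale in
$$C\xi_0\le\sigma\le c\tau_0/\sqrt H$$
gives exact recovery with probability at least $0.9$. Knowing either endpoint is therefore enough. Some prior information is necessary: for small $s$, the uniform law on $\mathbb S^1(1)\times\mathbb S^1(s)\subset\mathbb R^4$ lies in both $\mathcal P_1(2,s,1)$ and $\mathcal P_2(2,0,s)$, and $\kappa$ is small for both classes.

### 5.1 Limitations and future work

The exponent is sharp up to constant factors over the class with parameter $H$. The hard instances have $d\asymp H$, and we do not determine the threshold when $d$ is known to be much smaller than $H$. The lower bound leaves open whether a far more accurate model would permit a faster algorithm. Efficient recovery for $c_0<\xi_0/\tau_0<1/2$ is also open. We take the excess loss as given and do not analyze training. Our constants and polynomial exponents are not optimized, and we report no experiments.

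## APPENDIX

| Content | Location |
|---|---|
| Related work | Appendix A |
| Notation and standard tools | Appendix B |
| Proof of Proposition 3.1 | Appendix C |
| Proofs of Theorems 4.1 and 4.2 | Appendix D |
| Proof of Theorem 4.3 | Appendix E |
| Proof of Theorem 4.4 | Appendix F |

## A RELATED WORK

**Dimension from scores.** Stanczuk et al. [17] estimate dimension from scores at Gaussian perturbations of one data point, and we use the same kind of access. FLIPD [8] and LHSD [12] use derivatives of the score. The minimax analyses in [1, 16] treat kernel estimates at fixed dimension and leave parameterized models open. Under Gaussian observation noise, Chen et al. [5] recover dimension from density Hessians, and Martinez et al. [10] prove consistency for learned scores as the noise vanishes. Yakovlev et al. [22] control learned Jacobians by imposing smoothness on the model class.

**Dimension from noisy samples.** Lim et al. [9] give explicit guarantees for local PCA under bounded noise. Their sample size is exponential in $d$, and their noise tolerance for dimension estimation decreases polynomially in both $d$ and $D$. Weinberger [21] obtains exponential sample lower bounds from spheres of consecutive dimensions. Theorem 4.4 adapts that idea and also controls the scores at every scale.

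**Techniques.** Gaussian suprema were used to localize diffusion posteriors independently of $D$ by Azangulov et al. [2]. The passage from displacement convexity to transport and concentration inequalities follows [13, 4]. The independence of position and velocity along a Gaussian arc is the Maurey–Pisier device [14]. The last step of Appendix E is a local form of the projection homotopy in [1].

**Relation to the present work.** To our knowledge, the accuracy exponent, the optimal error of order $\kappa$, and the regression algorithm are new. Compared with [1], recovery extends from an unspecified dimension-dependent noise level to any fixed margin from the identifiability boundary. It also extends from exact and kernel scores to arbitrary models of small loss.

## B NOTATION AND STANDARD TOOLS

All statements are invariant under rescaling, so from now on $\tau_0=1$ and $\rho:=\xi_0$. Balls are closed. We write $\mathcal M^r$ for the closed $r$-neighborhood of $\mathcal M$, $\pi$ for the nearest-point projection, and $\mathrm{II}$ for the second fundamental form.

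**Geometry.** The following facts come from [7, Theorem 4.8] and [11, Lemma 5.3, Propositions 6.1 and 6.3], together with the Gauss equation.

- **(G1)** $\|\mathrm{II}_z(u,v)\|\le\|u\|\|v\|$. Hence sectional curvatures lie in $[-2,1]$, $-2d\le\mathrm{Ric}\le d$, and $\|P_x-P_z\|_{\rm op}\le d_{\mathcal M}(x,z)$.
- **(G2)** If $\|x-z\|\le1/2$, then $d_{\mathcal M}(x,z)\le2\|x-z\|$.
- **(G3)** For $x\in\mathcal M$ and $r\le1/2$, $\operatorname{vol}(\mathcal M\cap\mathbb B(x,r))\ge\omega_d(r/2)^d$.
- **(G4)** For $r<1$, $\pi$ is $(1-r)^{-1}$-Lipschitz on $\mathcal M^r$. Also $\pi(x+v)=x$ for $v\in N_x\mathcal M$ with $\|v\|<1$.

We record three consequences. First, (G3) and Assumption 2.1 show that, for $s\le1$, an $s$-separated subset of $\mathcal M$ has at most
$$(4/s)^de^{H(R+1)}\tag{5}$$
points in a ball of radius $R$ centered on $\mathcal M$.

Second, for $\eta\le1/100$, the set $\mathcal M\cap\mathbb B(a,\eta)$ contains every minimizing geodesic between two of its points. Such a geodesic has length at most $4\eta$, so $\|\cdot-a\|^2$ is convex along it by (G1).

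Third, the map $\Phi_z(v):=\exp_z(v)-z-v$ satisfies
$$\|\Phi_z(v)\|\le\|v\|^2/2,\qquad\|D\Phi_z(v)\|_{\rm op}\le C\|v\|\qquad(\|v\|\le1).\tag{6}$$
The first bound follows from (G1). For the second, the Jacobi equation shows that $D\exp_z(v)u$ is within $C\|v\|^2\|u\|$ of the parallel transport of $u$. By (G1), that transport is within $\|v\|\|u\|$ of $u$ in $\mathbb R^D$.

**Displacement convexity** [6, 15]. Suppose $\mathrm{Ric}\ge-k$, and let $\lambda_0,\lambda_1$ be absolutely continuous laws on $\mathcal M$. Write their optimal quadratic coupling as $(z,\exp_zv)$, with $\|v\|$ the geodesic distance, so that $W_2^2(\lambda_0,\lambda_1)=\mathbb E\|v\|^2$. The law $\lambda_s$ of $\exp_z(sv)$ satisfies
$$\mathrm{Ent}(\lambda_s)\le(1-s)\mathrm{Ent}(\lambda_0)+s\,\mathrm{Ent}(\lambda_1)+\tfrac k2s(1-s)W_2^2,\tag{7}$$
where $\mathrm{Ent}(\lambda)=\int\log(d\lambda/d\mathrm{vol})\,d\lambda$.

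**Probability** [19]. We use the following results.

- *Gaussian concentration.* A $\lambda$-Lipschitz function of $G$ exceeds its mean by $s$ with probability at most $e^{-s^2/2\lambda^2}$.
- *Sudakov–Fernique.* If $\Phi$ is $\lambda$-Lipschitz on $\mathbb B(0,r)\subset\mathbb R^d$ and $\Phi(0)=0$, then $\mathbb E\sup_v|\langle G,\Phi(v)\rangle|\le2\lambda r\sqrt d$.
- *VC inequality.* For $N$ i.i.d. points in $\mathbb R^D$, the largest difference between empirical and true halfspace probabilities has mean at most $C\sqrt{D/N}$.
- *Gibbs principle.* $\log\int e^\psi d\mu=\sup_\lambda\{\int\psi\,d\lambda-\mathrm{KL}(\lambda\|\mu)\}$.

The Cauchy–Schwarz and Bessel inequalities give, for scalar $h$ and vector-valued $r$,
$$\mathbb Eh(G+b)\le e^{\|b\|^2/2}\big(\mathbb Eh(G)^2\big)^{1/2},\tag{8}$$
$$\big\|\mathbb E[r(G)G^\top]\big\|_F^2\le\mathbb E\|r(G)\|^2.\tag{9}$$

## C STRUCTURE OF THE DENOISER

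The main step is a transport inequality for the posterior of the latent point. The reach does not control how $\mathrm{II}$ varies, so we cannot assume that the posterior potential is convex throughout a ball. We use its convexity only along geodesics that start at a typical posterior point.

*Proof of Proposition 3.1.* Fix $\eta\le1/100$, to be chosen as a small multiple of $\epsilon$. Call a quantity *negligible* if, for some $c=c(\eta)>0$, it is at most $e^{-c/\sigma^2}$ whenever $\sigma^2H\le c$ and $\rho\le c$. Taking square roots, or multiplying by $C_\eta\sigma^{-k}$ for fixed $k$, preserves this property. We take $\sigma^2H$ and $\rho$ small in terms of $\eta$ throughout.

Let $\mathbb P$ be the law of $(X,\xi,W)$. Let $\mathbb P_0$ be the law obtained by setting $W=X+\sigma G$ instead. Write $\nu_w$ and $\mu_w$ for the conditional laws of $X$ given $W=w$ under $\mathbb P$ and $\mathbb P_0$, respectively. Then
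$$d\mu_w\propto e^{-\Psi}d\mathrm{vol},\qquad\Psi(z)=\frac{\|w-z\|^2}{2\sigma^2}-\log f(z),$$
and
$$m_P(w)=\int z\,d\mu_w,\qquad\nabla m_P(w)=\frac{\operatorname{Cov}(\mu_w)}{\sigma^2},\qquad\Big\|m_Q(w)-\int z\,d\nu_w\Big\|\le\rho.\tag{10}$$

**Step 1: Localization.** Take a maximal $\eta/4$-separated subset of $\mathcal M$. Let $a(w)$ be its nearest point to $w$, with a fixed rule for ties.

Work under $\mathbb P_0$ given $X=x$, and choose a net point $a_0$ within $\eta/4$ of $x$. A net point $a$ with $s=\|a-x\|\ge\eta$ can be selected only if
$$2\sigma\langle G,a-a_0\rangle\ge15s^2/16 .$$
Since $\|a-a_0\|\le5s/4$, this has probability at most $e^{-s^2/16\sigma^2}$. By (5), for $r\ge\eta$ the shell $2^jr\le s<2^{j+1}r$ contains at most $\exp(C_\eta H4^jr^2)$ net points. Summing over $j\ge0$ gives
$$\mathbb P_0\big(\|X-a(W)\|\ge r\big)\le e^{-r^2/32\sigma^2},\qquad r\ge\eta.\tag{11}$$

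**Step 2: Curvature seen by the corruption.** Put $\alpha=e^{-1/\sigma^2}$. With suprema over $v\in T_z\mathcal M$, define
$$\Gamma(z,w):=\sup_{\|v\|\le1}\frac{|\langle w-z,\Phi_z(v)\rangle|}{\|v\|^2+\alpha^2}+\sup_{\|v\|\le1}|\langle w-z,\mathrm{II}_z(v,v)\rangle|.$$
For $0\le j\le j_0:=\lceil\log_2(1/\alpha)\rceil$, let
$$\Gamma_j=4^j\sup_{\|v\|\le2^{-j}}|\langle G,\Phi_x(v)\rangle|,\qquad\Gamma_*=\sup_{\|v\|\le1}|\langle G,\mathrm{II}_x(v,v)\rangle|.$$
Then $\Gamma(x,x+\sigma G)\le\sigma(4\max_j\Gamma_j+\Gamma_*)$. By (6), (G1) and Sudakov–Fernique, each of these $j_0+2$ variables is $1$-Lipschitz in $G$ and has mean at most $C\sqrt d$. Since $\sigma\sqrt d$ is small compared with $\eta$, concentration gives
$$\mathbb P_0\big(\Gamma(X,W)\ge r\big)\le C\sigma^{-2}e^{-r^2/200\sigma^2},\qquad r\ge\eta.\tag{12}$$

Set
$$T(z,w):=\max\{\|z-a(w)\|,\Gamma(z,w)\},\qquad A:=(1+T^4)\mathbf 1_{\{T>\eta\}},$$
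$$\Delta(w):=\int A(z,w)\,d(\mu_w+\nu_w)(z).$$
By (11) and (12), $\mathbb E_0A(X,W)^2$ is negligible. Applying (8) given $(X,\xi)$, followed by Jensen's inequality, yields
$$\mathbb E\Delta(W)\le2e^{\rho^2/2\sigma^2}(\mathbb E_0A^2)^{1/2}.$$
Hence $\delta:=(\mathbb E\Delta(W))^{1/2}+\alpha$ is negligible.

Call $w$ *good* if $\Delta(w)\le\delta$. Let $\Omega$ be the event that $W$ is good and $T(X,W)\le\eta$. By Markov's inequality,
$$\mathbb E\big[(1+\Delta(W))\mathbf 1_{\Omega^c}\big]\le3\delta.\tag{13}$$

**Step 3: A transport inequality.** Fix a good $w$. Put $a=a(w)$, $\mathcal B=\mathcal M\cap\mathbb B(a,\eta)$ and $\mu'=\mu_w(\cdot\mid\mathcal B)$. Both $\mu_w$ and $\nu_w$ give $\mathcal B$ mass at least $1-\delta\ge1/2$. We claim that every law $\lambda$ on $\mathcal B$ satisfies
$$(1-10\eta)\,W_2^2(\lambda,\mu')\le2\sigma^2\,\mathrm{KL}(\lambda\|\mu')+10\delta/\eta.\tag{14}$$

We may assume the divergence is finite. Couple $z\sim\mu'$ optimally with $z_1\sim\lambda$, and write $z_s=\exp_z(sv)$. Then $\|v\|\le4\eta$ and $z_s\in\mathcal B$. With $h=w-z$,
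$$\tfrac12\|w-z_s\|^2=\tfrac12\|h\|^2-s\langle h,v\rangle-\langle h,\Phi_z(sv)\rangle+\tfrac12\|z_s-z\|^2 .$$
We have $\|z_s-z\|\le s\|v\|$, and (6) gives $\|z_1-z\|^2\ge(1-4\eta)\|v\|^2$. Take $s=\eta$ and use the Hessian bound on $\log f$ to obtain
$$\sigma^2\big[\Psi(z_\eta)-(1-\eta)\Psi(z)-\eta\Psi(z_1)\big]\le-\tfrac\eta2(1-5\eta-\sigma^2H)\|v\|^2+2\Gamma(z,w)(\eta\|v\|^2+\alpha^2).$$
Here $\Gamma$ is evaluated only at $z\sim\mu'$. Since $\Gamma\le\eta+A$ and $\int A\,d\mu'\le2\delta$, the last term has mean at most $2\eta^2W_2^2+5\delta$.

For laws on $\mathcal B$, $\mathrm{KL}(\cdot\|\mu')$ is $\mathrm{Ent}$ plus the mean of $\Psi$ plus a constant. Combining the last display with (7), for $k=2d\le2H$, gives
$$0\le\sigma^2\mathrm{KL}(\mathcal L(z_\eta)\|\mu')\le\eta\sigma^2\mathrm{KL}(\lambda\|\mu')-\tfrac\eta2(1-9\eta-3\sigma^2H)W_2^2+5\delta.$$
This proves (14) once $3\sigma^2H\le\eta$.

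**Step 4: The posterior covariance.** Keep $w$ good. For a unit vector $u$, put $\phi(z)=\langle u,z\rangle$ and $b=\|P_au\|$. On $\mathcal B$, the norm $\|\nabla\phi\|=\|P_zu\|$ is within $2\eta$ of $b$.

For an upper bound, let $\psi=(\phi-\int\phi\,d\mu')/(\sigma(b+2\eta))$. This function is $\sigma^{-1}$-Lipschitz on $\mathcal B$ in geodesic distance. By Young's inequality and (14),
$$\pm\sqrt\eta\int\psi\,d\lambda\le\frac{\sqrt\eta\,W_2(\lambda,\mu')}{\sigma}\le\frac{\eta}{2(1-10\eta)}+\mathrm{KL}(\lambda\|\mu')+\frac{5\delta}{\eta\sigma^2}.$$
The last term is at most $\eta^2$. The Gibbs principle therefore gives
$$1+\frac\eta2\int\psi^2d\mu'\le\int\cosh(\sqrt\eta\,\psi)\,d\mu'\le1+\frac\eta2+C\eta^2 .$$
The complement of $\mathcal B$ contributes at most $C\delta$ to $\int(\phi-\int\phi\,d\mu')^2d\mu_w$. Hence
$$\operatorname{Var}_{\mu_w}\phi\le\sigma^2(b^2+C\eta).$$

For a lower bound, let $\mathsf L=\Delta_{\mathcal M}-\langle\nabla\Psi,\nabla\cdot\rangle$, where $\Delta_{\mathcal M}$ is the Laplacian. Put $I=\int\|\nabla\phi\|^2d\mu_w\ge b^2-5\eta$. The integrated Bochner identity on a closed manifold [3] states
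$$\int(\mathsf L\phi)^2d\mu_w=\int\Big[\|\nabla^2\phi\|_F^2+(\mathrm{Ric}+\nabla^2\Psi)(\nabla\phi,\nabla\phi)\Big]d\mu_w .$$
Since $\nabla^2\phi=\langle u,\mathrm{II}\rangle$, we have $\|\nabla^2\phi\|_F^2\le d$. Also $\mathrm{Ric}\le d$ and
$$\nabla^2\Psi=\sigma^{-2}(\mathrm{Id}-\langle w-z,\mathrm{II}\rangle)-\nabla^2\log f\preceq\big(\sigma^{-2}(1+\Gamma)+H\big)\mathrm{Id}.$$
Thus $\sigma^2\int(\mathsf L\phi)^2d\mu_w\le I+3\sigma^2H+\eta+\delta\le I+3\eta$. Integration by parts and Cauchy–Schwarz give $I^2\le\operatorname{Var}_{\mu_w}(\phi)\int(\mathsf L\phi)^2d\mu_w$, so
$$\sigma^{-2}\operatorname{Var}_{\mu_w}\phi\ge\frac{I^2}{I+3\eta}\ge I-3\eta\ge b^2-8\eta .$$

Both bounds hold for every unit $u$, so $\|\nabla m_P(w)-P_a\|_{\rm op}\le C\eta$. On $\Omega$ we also have $\|P_a-P_X\|_{\rm op}\le2\eta$. Choose $\eta$ so that the sum is at most $\epsilon$, and set
$$E=(\nabla m_P(W)-P_X)\mathbf 1_\Omega,\qquad F=(\nabla m_P(W)-P_X)\mathbf 1_{\Omega^c}.$$
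For every $w$, $\|\operatorname{Cov}(\mu_w)\|_F^2\le\int\|z-a(w)\|^4d\mu_w\le1+\Delta(w)$. By (13), $\mathbb E\|F\|_F^2\le C\sigma^{-4}\delta$, which is negligible. This proves (a).

**Step 5: Information carried by the noise.** Assume $\beta>0$, since otherwise (b) is trivial. Let $\ell=\log(d\mathbb P/d\mathbb P_0)$. Under $\mathbb P$, given $(X,\xi)$, it is Gaussian with mean $s^2/2$ and variance $s^2$, where $s=\|\xi\|/\sigma\le\beta$.

The divergence between the conditional laws of $(X,\xi)$ given $W$ under $\mathbb P$ and $\mathbb P_0$ is
$$K(W)=\mathbb E[\ell\mid W]+\log\mathbb E[e^{-\ell}\mid W].$$
It is at least $\mathrm{KL}(\nu_W\|\mu_W)$ by data processing, and $\mathbb EK\le\beta^2/2$ by Jensen's inequality.

The first term of $K$ has $L^p$ norm at most $C(\beta^2+\beta\sqrt p)$. For $q\ge1$,
$$\mathbb E\big(\mathbb E[e^{-\ell}\mid W]\big)^q\le\mathbb Ee^{-q\ell}\le e^{q^2\beta^2/2}.$$
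Taking $q=r/\beta^2$ shows that the second term exceeds $r\ge\beta^2$ with probability at most $e^{-r^2/2\beta^2}$. Since $K\ge0$, it follows that
$$\|K\|_{L^p}\le C(\beta^2+\beta\sqrt p).\tag{15}$$

For good $w$, let $\nu'=\nu_w(\cdot\mid\mathcal B)$. The chain rule for the partition $\{\mathcal B,\mathcal B^c\}$ gives $\mathrm{KL}(\nu'\|\mu')\le2K(w)$. Conditioning on $\mathcal B$ moves each posterior mean by at most $2\delta$. By (14),
$$\Big\|\int z\,d\nu_w-\int z\,d\mu_w\Big\|\le W_2(\nu',\mu')+4\delta\le3\sigma\sqrt{K(w)}+C\sqrt{\delta/\eta}.$$
For every $w$, the left side is at most $2(1+\Delta(w))^{1/2}$. Take
$$U_1=\beta+3\sqrt{K(W)},\qquad U_2=\sigma^{-1}\Big(C\sqrt{\delta/\eta}+2(1+\Delta(W))^{1/2}\mathbf 1_{\Omega^c}\Big).$$
Then (b) follows from (10), (13), (15) and $\mathbb EK\le\beta^2/2$. $\square$

## D ANALYSIS OF THE ESTIMATORS

We choose absolute constants in the following order: $\epsilon\le1/30$ small, then $C_0$ large, then $c_0\le c_\epsilon$ small.

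### D.1 Monte Carlo error

**Lemma D.1.** *Each of $\mathbb E\|\widehat J_0-J_0\|_F^2$, $\mathbb E\|\widehat J(G)-J(G)\|_F^2$ and $\mathbb E\|\widehat\Xi-\Xi\|^2$ is at most $CD(D+\mathcal E)/\sqrt L$.*

*Proof.* The optimal denoiser has risk at most $\sigma^2D$, the risk of the identity map. Hence $\mathbb E\|Z(G)\|^2\le D+\mathcal E$.

After truncation, each matrix average has expected variance at most $2(D+\mathcal E)D/\sqrt L$. By Cauchy–Schwarz, its expected squared bias is at most
$$2(D+\mathcal E)\,\mathbb E\big[\|G'\|^2\mathbf 1_{\{\|G'\|^2>D\sqrt L\}}\big]\le6(D+\mathcal E)D/\sqrt L .$$

The map $S$ is the identity minus the Frobenius projection onto $\{A:\|A\|_{\rm op}\le2\epsilon\}$, so it is $1$-Lipschitz in Frobenius norm. For each $\theta$, the vectors $G_\theta$ and $\dot G_\theta$ are independent standard Gaussians. Thus $\mathbb E\|A\dot G_\theta\|^2=\mathbb E\|A\|_F^2$ whenever $A$ depends only on $Y$, $G_\theta$ and the draws $G'$.

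The two matrix bounds therefore control the error from using $\widehat J$ and $\widehat J_0$ in (2). Sampling the angles adds a variance of at most $CL^{-1}\mathbb E\|J(G)-J_0\|_F^2\le C(D+\mathcal E)/L$, by (9). $\square$

### D.2 Approximate recovery

Condition on $(X,Y)$, and regard $E$ and $F$ as functions of $g$ through $W=Y+\sigma g$. Define
$$r(g):=\frac{(\widehat m-m_P)(Y+\sigma g)}{\sigma},\qquad\bar r(g):=\sqrt2\,\mathbb E_{G'}\,r\Big(\frac{g+G'}{\sqrt2}\Big).$$
Let $J_0^r$ and $J^r(g)$ be given by (1) with $r$ in place of $Z$. Almost surely $r$ is square integrable for Gaussian measure. Differentiating the Gaussian kernel shows that $\bar r$ is smooth and $\nabla\bar r=J^r$.

Stein's identity applies to $m_P$, which is smooth with bounded derivative. Proposition 3.1(a) therefore gives
$$J_0=P_X+E_0+F_0+J_0^r,\qquad J(g)=P_X+\bar E(g)+\bar F(g)+J^r(g).\tag{16}$$
Here $E_0$ and $\bar E(g)$ are the averages of $E(G')$ and $E((g+G')/\sqrt2)$ over $G'$, and likewise for $F$. In particular, $E_0$ and $\bar E(g)$ have operator norm at most $\epsilon$.

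*Proof of Theorem 4.1.* Put $R_0=\widehat J_0-P_X-E_0$. By (9), (16), Proposition 3.1 and Lemma D.1, $\mathbb E\|R_0\|_F^2$ is bounded by the right side of the theorem.

Split the singular value decomposition of $R_0$ at $1/4$. This gives $R_0=R_1+R_2$, with $\operatorname{rank}R_1\le16\|R_0\|_F^2$ and $\|R_2\|_{\rm op}\le1/4$. By Weyl's inequality, $\operatorname{rk}_{1/2}(P_X+E_0+R_2)=d$. By interlacing, adding $R_1$ changes this count by at most $\operatorname{rank}R_1$. $\square$

### D.3 Exact recovery

The noise term has controlled high moments, while the learning error is controlled only in $L^2$. We handle both with the norm
$$\|T\|_*:=\inf\big\{\|U_1\|_{L^p}+e^p\|U_2\|_{L^2}:\ |T|\le U_1+U_2,\ \ U_1,U_2\ge0\big\}.$$
For random vectors and matrices, we apply it to the Euclidean or Frobenius norm.

This norm dominates the $L^2$ norm. Conditioning a decomposition on $T$ shows that it depends only on the law of $T$. The conditional Minkowski and Jensen inequalities give
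$$\big\|\mathbb E[T^2\mid\mathcal F]^{1/2}\big\|_*\le\|T\|_*.\tag{17}$$
Since $(U_1-t)_+\le U_1^p/t^{p-1}$, we also have
$$\|T\|_*<t/e\quad\Longrightarrow\quad\mathbb E(|T|-t)_+\le2te^{-p}.\tag{18}$$

*Proof of Theorem 4.2.* The target of the regression is $B^*:=-J_0^r$. By (16),
$$J_0+B^*=P_X+E_0+F_0.\tag{19}$$

**Step 1: Size of the perturbations.** Choose $C_0$ so that $\epsilon\sqrt p\ge1$ and the $L^p$ bound in Proposition 3.1(b) is at most $\epsilon\sqrt p$. Since $p\sigma^2=C_0(\sigma^2+\rho^2)$, we can then choose $c_0$ so that $2p\le c_\epsilon/\sigma^2$. Together with $\mathcal E\le e^{-2p}$, this gives
$$\|r(G)\|_*\le3\epsilon\sqrt p,\qquad\mathbb E\|F(G)\|_F^2\le e^{-2p}.\tag{20}$$
By (9) and (17), each of $\bar r(G)$, $J^r(G)$, $J_0^r$, $\bar F(G)$ and $F_0$ has $*$-norm at most $C\epsilon\sqrt p$. Our choice of $L$ makes the three errors in Lemma D.1 at most $e^{-2p}$.

**Step 2: Thresholding removes curvature.** Put $\Theta(g)=\bar F(g)-F_0+J^r(g)-J_0^r$. By (16),
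$$\|J(g)-J_0-\Theta(g)\|_{\rm op}\le2\epsilon.$$
The quantity $\|S(A)\|_F$ is the distance from $A$ to the operator-norm ball of radius $2\epsilon$. Hence $\|S(J(g)-J_0)\|_F\le\|\Theta(g)\|_F$. Also $\|S(A)-A\|_{\rm op}\le2\epsilon$ for every $A$. The matrix $R(g):=S(J(g)-J_0)-\Theta(g)$ therefore satisfies
$$\|R(g)\|_{\rm op}\le4\epsilon,\qquad\|R(g)\|_F\le2\|\Theta(g)\|_F.\tag{21}$$

**Step 3: The regression residual.** Substitute $S(J-J_0)=R+\Theta$ in (2). Since $J^r=\nabla\bar r$, its integral along the arc is a difference of endpoint values:
$$\Xi-B^*V=\bar r(G_{\pi/2})-\bar r(G_0)+\int_0^{\pi/2}\big(R(G_\theta)+\bar F(G_\theta)-F_0\big)\dot G_\theta\,d\theta.\tag{22}$$

Fix $\theta$ and condition on $(X,Y,G_\theta)$. By (21), $\|R(G_\theta)\dot G_\theta\|$ is a $4\epsilon$-Lipschitz function of $\dot G_\theta$, with mean at most $\|R(G_\theta)\|_F$. By Gaussian concentration, its positive excess over $\|R(G_\theta)\|_F$ has $L^p$ norm at most $C\epsilon\sqrt p$. Step 1 and (21) now give
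$$\|R(G_\theta)\dot G_\theta\|_*\le C\epsilon\sqrt p .$$
The vector $(\bar F(G_\theta)-F_0)\dot G_\theta$ has $L^2$ norm at most $2e^{-p}$, and hence $*$-norm at most $2$.

Apply Minkowski's inequality to (22) and add the Monte Carlo error. We obtain
$$\|\widehat\Xi-B^*V\|_*\le C_1\epsilon\sqrt p,$$
where $C_1$ does not depend on $\epsilon$ or $C_0$. Fix $\epsilon<1/(20eC_1)$. Then (18) gives $\mathbb E\mathcal R(B^*)\le2te^{-p}$.

**Step 4: Rare arcs identify the matrix.** For $C_0$ large, Markov's inequality shows that each of the following events has probability at least $0.98$:

1. $\mathcal R(B^*)\le100te^{-p}$, by Step 3.
2. $\|B^*\|_F\le\sqrt p$, because $\mathbb E\|B^*\|_F^2\le9\epsilon^2p$ by (9) and (20).
3. Every empirical halfspace probability of $V_1,\dots,V_N$ is within $Ce^{-p}$ of its true value, by the VC inequality.
4. $\|F_0\|_F+\|\widehat J_0-J_0\|_F\le1/30$.

Suppose all four hold. Then $B^*$ is feasible in (3), and
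$$\frac1N\sum_i\big(\|(\widehat B-B^*)V_i\|-2t\big)_+\le\mathcal R(\widehat B)+\mathcal R(B^*)\le201te^{-p}.$$
So at most a fraction $201e^{-p}$ of the arcs have $\|(\widehat B-B^*)V_i\|>3t$.

Suppose $\|\widehat B-B^*\|_{\rm op}>3/20$, and let $u$ be a top right singular vector of $\widehat B-B^*$. Every arc with $\langle u,V_i\rangle\ge\sqrt p$ then has $\|(\widehat B-B^*)V_i\|>3t$. Under $\mathcal N(0,2I_D)$, this halfspace has probability at least $e^{-p/2}$ for large $p$. It therefore contains a fraction at least $e^{-p/2}-Ce^{-p}>201e^{-p}$ of the $V_i$, a contradiction.

By (19),
$$\|\widehat A-P_X\|_{\rm op}\le\tfrac3{20}+\epsilon+\tfrac1{30}<\tfrac14 .$$

**Step 5: Cost.** The algorithm makes $O(NL^2)$ evaluations. The objective (3) is Lipschitz with constant $N^{-1}\sum_i\|V_i\|$, whose second moment is at most $2D$. Projected subgradient descent reaches the required accuracy in an expected $O(De^{2p})$ iterations. $\square$

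## E RECOVERY UP TO THE IDENTIFIABILITY BOUNDARY

Put $\eta=\gamma/100$, so that $2\rho\le1-100\eta$, and take $\sigma^2H$ small in terms of $\eta$. For a model satisfying Assumptions 2.1–2.3, let $\{x_j\}$ be a maximal $\eta$-separated subset of $\mathcal M$, with Voronoi cells $\mathcal C_j\subset\mathcal M$. As before, $\nu_w$ is the law of $X$ given $W=w$.

**Lemma E.1** (Localization in a thick tube). *For each $j$ there is $y_j$ with $\|y_j-x_j\|\le\rho+\eta$ such that, for all $y\in\mathbb R^D$,*
$$\mathbb E_G\int\exp\Big(\frac{\|z-x_j\|^2}{2048\sigma^2}\Big)\,\nu_{y+\sigma G}(dz)\le\exp\Big(\frac{\eta^2+\|y-y_j\|^2}{2\sigma^2}\Big).\tag{23}$$

*Proof.* Let $q_j$ be the density of $W$ given $X\in\mathcal C_j$. On this event, (G1) and (G2) place $Y$ in the convex set
$$\mathcal K_j=x_j+\{v\in N_{x_j}\mathcal M:\|v\|\le\rho\}+\mathbb B(0,2\eta).$$
Put $s_k=\|x_k-x_j\|$. If $s_k\ge16\eta$, then (G4) gives $\operatorname{dist}(\mathcal K_j,\mathcal K_k)\ge s_k/2-4\eta\ge s_k/4$. A separating hyperplane shows that $\int\min(q_j,q_k)\le2e^{-s_k^2/128\sigma^2}$.

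By Assumptions 2.1–2.2 and (G3), $P(\mathcal C_k)/P(\mathcal C_j)\le e^{C_\eta H}$. Bayes' formula then gives
$$\int\nu_w(\mathcal C_k)\,q_j(w)\,dw\le e^{C_\eta H}\int\min(q_j,q_k).$$
Splitting the cells at $s_k=16\eta$, we obtain
$$\iint e^{\|z-x_j\|^2/1024\sigma^2}\nu_w(dz)\,q_j(w)\,dw\le e^{289\eta^2/1024\sigma^2}+2e^{C_\eta H}\sum_{s_k\ge16\eta}e^{-s_k^2/256\sigma^2}\le e^{\eta^2/\sigma^2}.$$
The last inequality uses (5) on dyadic shells.

The left side is an average over $Y$ given $X\in\mathcal C_j$. Hence the same bound holds with $w=y_j+\sigma G$ for some $y_j\in\mathbb B(x_j,\rho+\eta)$. Applying (8) and Jensen's inequality gives (23). $\square$

*Proof of Theorem 4.3.* **Step 1: The estimator.** Call an admissible model, with manifold $\mathcal M'$ and observed law $Q'$, a *candidate* if
$$\operatorname{dist}(Y,\mathcal M')<1,\qquad\mathbb P_G\big(\|(m_{Q'}-\widehat m)(Y+\sigma G)\|>\eta\big)<e^{-30/\sigma^2}.$$
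Return the least dimension of a candidate, or $1$ if there is none. Both conditions are open in $Y$, so the estimator is measurable.

By Markov's inequality, the true model fails to be a candidate with probability at most $\sigma^2\eta^{-2}\mathcal Ee^{30/\sigma^2}\le0.1$. Suppose it is a candidate, and let $(\mathcal M',Q')$ be any other. We show that $\dim\mathcal M'\ge d$. Primes denote objects of the second model.

By (8), every $y\in\mathbb B(Y,5)$ satisfies
$$\mathbb P_G\big(\|(m_{Q'}-m_Q)(y+\sigma G)\|>2\eta\big)\le\sqrt2\,e^{(12.5-15)/\sigma^2}\le e^{-1/\sigma^2}.\tag{24}$$

**Step 2: A cell of $\mathcal M'$ with appreciable posterior mass.** Fix $x\in\mathcal M\cap\mathbb B(X,4)$, and choose $j$ with $\|x-x_j\|\le\eta$. Then $\|y_j-Y\|\le4+2\rho+2\eta\le5-\eta$. Lemma E.1 for $\mathcal M'$ supplies a point $y'_k$ within $2$ of $Y$, and hence within $7$ of $y_j$. By (23) and Jensen's inequality,
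$$\mathbb E_G\int\|z-x'_k\|^2\,\nu'_{y_j+\sigma G}(dz)\le1024\cdot50 .$$
The averaged posterior thus gives mass at least $1/2$ to $\mathbb B(x'_k,400)$. By (5), this ball meets $n_0\le e^{C_\eta H}$ cells. One of them, $\mathcal C'_i$, has averaged mass at least $1/(2n_0)$, so
$$\mathbb P_G\Big(\nu'_{y_j+\sigma G}(\mathcal C'_i)\ge\frac1{4n_0}\Big)\ge\frac1{4n_0}.\tag{25}$$

**Step 3: That cell is close to $x$.** Write $x'_i-x_j=su$, with $s\ge0$ and $\|u\|=1$. For $w=y_j+\sigma G$, define
$$\Lambda(b)=\sigma^2\log\mathbb E'\big[e^{b\langle u,Y'-x_j\rangle/\sigma^2}\mid W'=w\big].$$
This function is convex, vanishes at zero, and has derivative $\langle u,m_{Q'}(w+bu)-x_j\rangle$. On the event in (25),
$$\langle u,m_{Q'}(w+\eta u)-x_j\rangle\ge\frac{\Lambda(\eta)}\eta\ge s-\rho-\eta-\frac{\sigma^2\log(4n_0)}\eta\ge s-\rho-2\eta.\tag{26}$$

For the true model, use (10) and apply (23) at $y=y_j+\eta u$. The Jensen and Markov inequalities give
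$$\mathbb P_G\big(\|m_Q(w+\eta u)-x_j\|>\rho+64\eta\big)\le e^{-\eta^2/\sigma^2}.\tag{27}$$
Since $\sigma^2H$ is small, $1/(4n_0)>e^{-\eta^2/\sigma^2}+e^{-1/\sigma^2}$. Some value of $G$ therefore satisfies (26) and avoids the events in (27) and in (24) with $y=y_j+\eta u$. Hence $s\le2\rho+68\eta$, and
$$\operatorname{dist}(x,\mathcal M')\le r_0:=2\rho+69\eta<1\qquad\text{for all }x\in\mathcal M\cap\mathbb B(X,4).$$

**Step 4: Comparing dimensions.** Let $\chi:\mathcal M\to[0,1]$ be continuous, equal to $1$ on $\mathbb B(X,3)$, and zero outside $\mathbb B(X,4)$. For $b\in[0,1]$, define
$$g_b(x)=\pi\big(x+b\chi(x)(\pi'(x)-x)\big),$$
with $g_b(x)=x$ where $\chi$ vanishes. This is a homotopy of maps $\mathcal M\to\mathcal M$ starting at the identity. Thus $g_1$ has degree one modulo two and is surjective.

The map $g_1$ moves each point by at most $2r_0<2$. Every point of $\mathcal M\cap\mathbb B(X,1)$ therefore has a preimage in $\mathbb B(X,3)$, where $g_1=\pi\circ\pi'$. It follows that $\pi(\mathcal M'\cap\mathcal M^{r_0})$ contains an open subset of $\mathcal M$. By (G4), this set is a Lipschitz image of a subset of $\mathcal M'$. Lipschitz maps do not increase Hausdorff dimension, so $\dim\mathcal M'\ge d$. $\square$

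## F THE LOWER BOUND

*Proof of Theorem 4.4.* **Step 1: The two laws.** Put $n=\lfloor H\rfloor+1$ and $k=\lfloor\kappa/8\rfloor$. Then $n\ge H\ge4\kappa$. We work in $\mathbb R^n$, since the remaining coordinates do not affect the posteriors.

Let $Q_2$ be uniform on $\mathbb S^{n-1}$. A draw from $Q_2$ has the form
$$Y=\big(\sqrt{1-\|\zeta\|^2}\,U,\ \zeta\big),\qquad\zeta\in\mathbb R^k,$$
where $U$ is uniform on $\mathbb S^{d_1}$ and independent of $\zeta$. Let $Q_1$ be $Q_2$ conditioned on $\|\zeta\|^2\le\rho^2/2$.

Under $Q_1$, the point $X=(U,0)$ is uniform on $\mathbb S^{d_1}\times\{0\}$. The displacement $Y-X$ is normal to this sphere and has squared length at most $2\|\zeta\|^2\le\rho^2$. Both spheres have reach one, and $\operatorname{vol}(\mathbb S^d)\le2(d+1)\omega_d\le e^H\omega_d$ for $d\le H$. Hence $Q_i\in\mathcal P_{d_i}$.

To bound the discarded mass $\delta$, write $Y=G/\|G\|$ under $Q_2$. Then $n\|\zeta\|^2$ is the conditional mean, given $Y$, of a $\chi^2_k$ variable. Jensen's inequality gives $\mathbb Ee^{n\|\zeta\|^2/4}\le2^{k/2}$, so
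$$\|Q_1-Q_2\|_{\rm TV}=\delta\le2^{k/2}e^{-n\rho^2/8}\le e^{-\kappa/16}.$$
Also $\mathrm{KL}(Q_1\|Q_2)=-\log(1-\delta)\le2\delta$.

**Step 2: Spherical posteriors are subgaussian.** The product formula for Bessel functions [20, §15.41] gives
$$\psi(a):=\log\int e^{\langle a,y\rangle}dQ_2(y)=h(\|a\|^2),\qquad h(s)=\sum_{i\ge1}\log(1+s/j_i^2),$$
where the $j_i$ are the positive zeros of the Bessel function of order $n/2-1$. Since $h$ is concave,
$$\psi(a+b)-\psi(a)-\langle\nabla\psi(a),b\rangle\le h'(\|a\|^2)\|b\|^2 .$$
Moreover, $2h'(\|a\|^2)\le2h'(0)=1/n$ and $2h'(\|a\|^2)\|a\|=\|\nabla\psi(a)\|\le1$.

Let $\Pi_i^w$ be the law of $Y$ given $W=w$ under $Q_i$. The law $\Pi_2^w$ is the exponential tilt of $Q_2$ by $a=w/\sigma^2$. It is therefore subgaussian with variance proxy $\min(1/n,\sigma^2/\|w\|)$. The Gibbs principle yields
$$\|m_{Q_1}(w)-m_{Q_2}(w)\|^2\le2\min\Big(\frac1n,\frac{\sigma^2}{\|w\|}\Big)\mathrm{KL}(\Pi_1^w\|\Pi_2^w).\tag{28}$$
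By the chain rule, this divergence has mean at most $\mathrm{KL}(Q_1\|Q_2)\le2\delta$ when $W$ is generated from $Q_1$.

**Step 3: All scales at once.** If $\sigma^2\ge1/n$, then (28) gives $\mathcal E_\sigma(m_{Q_2};Q_1)\le4\delta$.

Suppose $\sigma^2<1/n$. By (28), the region $\|w\|\ge1/2$ contributes at most $8\delta$. The event $\|W\|<1/2$ implies $\sigma\langle G,Y\rangle<-1/2$, so it has probability at most $e^{-1/(8\sigma^2)}$. Both denoisers take values in the unit ball. For $n\ge8$, this event therefore contributes at most $4\sigma^{-2}e^{-1/(8\sigma^2)}\le4ne^{-n/8}$.

Since $n\ge4\kappa$, we conclude that
$$\sup_{\sigma>0}\mathcal E_\sigma(m_{Q_2};Q_1)\le8e^{-\kappa/16}+4ne^{-n/8}\le e^{-\kappa/20}$$
once $\kappa$ exceeds an absolute constant. $\square$
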